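# PÓLYA URN SCHEMES FOR NONCOMMUTING OBSERVABLES

Claude

*Autonomous unpublished manuscript*

> The colors of $n$ quantum balls are read with one of finitely many observables and added to a Pólya urn, which then gains $c$ balls at each draw. We ask whether, for every $n$, one measurement of the balls can produce sequences of draws for all the observables at once, each with exactly its own law. For finitely valued observables and $c\ge1$ it can, provided the initial weight of every color exceeds a bound depending only on the numbers of colors, and not on $n$ or on the dimension. For $c<1$, or for nonatomic initial weights, it can only if the observables commute.

Let $\nu$ be a finite nonzero measure on a Polish space, regarded as the contents of an urn. If each ball drawn is returned with one more of its color, the draws form a *Pólya sequence with parameter $\nu$*. Blackwell and MacQueen [2] proved that the composition of the urn converges a.s. to a random probability $\nu^*$, that given $\nu^*$ the draws are independent with law $\nu^*$, and that $\nu^*$ has the *Ferguson distribution* [4] with parameter $\nu$. This means that its values on a finite partition are Dirichlet, with the values of $\nu$ as parameters. Their proof turns on the remark that a function of a Pólya sequence is again a Pólya sequence, so that one urn serves for all features of a ball. Noncommuting observables are not functions of a common color, and we ask what remains of the remark for them.

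For independent copies of a state in dimension $d$, the measurement of Pelecanos, Spilecki, Tang and Wright [9] yields Dirichlet variables for all observables together, but with an initial weight that grows with $d$. The recent dimension-free measurements of [5] and [7] estimate means, and do not prescribe the law of the outcome. Our main tool is a positivity lemma for operator-valued Laplace transforms. Its closest relatives are the operator-valued Riesz distributions on symmetric cones [6] and the scalar results of Scott and Sokal [10] and Wei [11] on negative powers of polynomials. The idea of proving a Hermitian kernel positive by comparing it with its part near the diagonal comes from Catlin and D'Angelo [3]. Here the comparison must be uniform in the number of tensor factors.

Let $H$ be a separable complex Hilbert space, with inner product linear in the second variable. An *observable* is a projection-valued measure on a Polish space. A *measurement* is a normalized positive-operator-valued measure $E$. In the state given by a unit vector $\psi$, its outcome has law $\langle\psi,E(\cdot)\psi\rangle$. A measurement followed by randomization is again a measurement.

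Fix observables $P_1,\dots,P_M$ on $H$ with values in $X_1,\dots,X_M$, finite nonzero measures $\mu_j$ on $X_j$, and $c>0$. In *scheme $j$* we observe $P_j$ on each of $n$ balls, whose joint state lies in $H^{\otimes n}$. We put the resulting colors $Y_1,\dots,Y_n$ into an urn containing $\mu_j$ and draw forever, adding $c$ balls of the color drawn each time. Given the $Y$'s, the draws are a Pólya sequence with parameter

$$\nu_j=\Big(\mu_j+\sum_{r=1}^n\delta(Y_r)\Big)\Big/c. \tag{1}$$

Call the schemes *compatible* if for every $n\ge1$ there is one measurement on $H^{\otimes n}$ whose outcome consists of $M$ sequences such that, in every state, the $j$th has the law of the draws in scheme $j$. By [2] it is equivalent to ask for $M$ random probabilities $\nu_j^*$, each having the law of the limit in its scheme. For $c=1$ these are samples from the posteriors under Ferguson priors with parameters $\mu_j$.

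Say that $P_j$ is *central outside* $A$ if $P_j(B)$ commutes with every $P_l(C)$, $1\le l\le M$, whenever $B\cap A=\emptyset$. This always holds for $A=X_j$.

**THEOREM.**

(a) *Let $c\ge1$, and let each $P_j$ be central outside a finite set $A_j$. Put $D=1+\sum_j|A_j|$. The schemes are compatible if*

$$\mu_j\{k\}\ \ge\ a_j:=(100D)^4\prod_{l\ne j}(1+|A_l|)\qquad\text{for all } j\text{ and all }k\in A_j. \tag{2}$$

(b) *For every $c>0$ there is an $\varepsilon>0$, depending only on $c$, such that if the schemes are compatible then each $P_j$ is central outside the finite set $\{k:\mu_j\{k\}\ge\varepsilon\}$.*

(c) *If $c<1$, the schemes are compatible if and only if the observables commute.*

Thus for $c\ge1$, given observables have compatible schemes for some choice of the $\mu_j$ exactly when each is central outside a finite set. Pólya's rule $c=1$ is the smallest reinforcement that permits any noncommutativity.

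**PROOF.** We use the following fact, whose proof is postponed.

**LEMMA.** *Let $\ell_\kappa$ be finitely many linear forms spanning the dual of $\mathbb R^D$, and suppose $\Omega=\{x:\ell_\kappa(x)>0\text{ for all }\kappa\}$ is nonempty. Let $L_1,\dots,L_m$ be linear maps from $\mathbb R^D$ to bounded self-adjoint operators on Hilbert spaces $H_1,\dots,H_m$, with $L_r(x)$ positive and invertible for $x\in\Omega$. Suppose that each $\ell_\kappa$, acting on $\mathbb C$, occurs at least $a=(100D)^4$ times among the $L_r$. Then*

$$F(x):=\bigotimes_{r=1}^m L_r(x)^{-1}=\int e^{-x\cdot w}K(w)\,dw,\qquad x\in\Omega, \tag{3}$$

*where $K$ is continuous and every $K(w)$ is a positive operator.*

We begin with (a) in the case $X_j=A_j$. Give $\mathbb R^D$ coordinates $x_0$ and $x_{jk}$, $k\in A_j$. Let $\kappa$ range over the sets of pairs $(j,k)$ containing at most one pair for each $j$, and put

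$$\ell_\kappa(x)=x_0+\sum_{(j,k)\in\kappa}x_{jk},\qquad L(x)=x_0I+\sum_{j,k}x_{jk}P_j\{k\}.$$

The $\ell_\kappa$ span, and $L(x)\ge\min_\kappa\ell_\kappa(x)I$. Apply the Lemma to $n$ copies of $L$ and $a$ copies of each $\ell_\kappa$. Since $F(1,0,\dots,0)=I$, the formula $E(dw)=e^{-w_0}K(w)\,dw$ defines a measurement on $H^{\otimes n}$.

Let $N_{jk}$ be the sum of the $n$ copies of $P_j\{k\}$, one acting on each ball. Fix $j$, and in (3) take $x_0=1$, $x_{jk}=t_k\ge0$ and all other coordinates zero. This gives

$$\int\exp\Big(-\sum_k t_kw_{jk}\Big)E(dw)=\prod_k(1+t_k)^{-a_j-N_{jk}}. \tag{4}$$

So in every state $(w_{jk})_k$ has the law obtained by observing the counts $N_{jk}$ and then choosing independent standard gamma variables with shapes $a_j+N_{jk}$.

By (2) we may add to $w_{jk}$ an independent gamma variable with shape $\mu_j\{k\}-a_j$. Next replace each sum $w$, independently, by a variable with Laplace transform $\exp\{-w[(1+t)^{1/c}-1]\}$. For $c>1$ this is an exponentially tilted stable law, and for $c=1$ it is the point mass at $w$. The replacement turns a gamma variable with shape $b$ into one with shape $b/c$. We now have gamma variables with shapes $\nu_j\{k\}$, and dividing by their sum over $k$ gives $\nu_j^*$.

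To prove the Lemma, extend the $L_r$ complex-linearly. For $x\in\Omega$ we have $\|L_r(x+iy)^{-1}\|\le\|L_r(x)^{-1}\|$, so the scalar factors give $\|F(x+iy)\|=O(|y|^{-a})$, locally uniformly in $x$. By Cauchy's theorem

$$K(w)=(2\pi)^{-D}\int F(x+iy)\,e^{(x+iy)\cdot w}\,dy \tag{5}$$

does not depend on $x\in\Omega$. It is continuous, self-adjoint and $O(e^{x\cdot w})$ for each $x\in\Omega$, and Fourier inversion gives (3). If $x\cdot w<0$ for some $x\in\Omega$, scaling $x$ to infinity shows that $K(w)=0$. By continuity it remains to treat $w$ in the interior of the dual cone, where $x\cdot w\ge\mathrm{const}\cdot|x|$ on $\Omega$ with a positive constant. For such $w$,

$$R=\int_\Omega F(x)^{-1}e^{-x\cdot w}\,dx$$

is bounded, positive and invertible. It therefore suffices to show that $\langle Rv,K(w)Rv\rangle\ge0$ for each vector $v$.

For $x\in\Omega$, $\zeta\in\mathbb C^D$ and $t\in\mathbb C$, write

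$$Z_r=L_r(x)^{-1/2}L_r(\zeta)L_r(x)^{-1/2},\qquad \|\zeta\|_x=\max_r\|Z_r\|,$$
$$x_t=x+2\operatorname{Re}(t\zeta),\qquad J_r=I+tZ_r+\bar tZ_r^*,\qquad u(x)=e^{-x\cdot w/2}F(x)^{-1/2}v.$$

Then $\|\cdot\|_x$ is a norm and $L_r(x_t)=L_r(x)^{1/2}J_rL_r(x)^{1/2}$. Hence, if $2|t|\,\|\zeta\|_x<1$,

$$x_t\in\Omega\qquad\text{and}\qquad\|\zeta\|_{x_t}\le\frac{\|\zeta\|_x}{1-2|t|\,\|\zeta\|_x}. \tag{6}$$

Write the two factors $R$ as integrals over $x$ and $x'$, and use (5) at $(x+x')/2$ with $y$ replaced by $-y$. Put $\zeta=(x'-x)/2+iy$, so that $x'=x_1$. We obtain

$$\pi^D\langle Rv,K(w)Rv\rangle=\iint_{x,x'\in\Omega}G(x,\zeta)\,dx\,d\zeta, \tag{7}$$

where

$$G(x,\zeta)=e^{-iy\cdot w}\langle u(x),Uu(x')\rangle,\qquad U=U(x,\zeta)=F(x)^{-1/2}F(x+\bar\zeta)F(x')^{-1/2}.$$

Absolute convergence will be checked below. With $T_r=Z_r(I+Z_r)^{-1}$, direct multiplication gives

$$UU^*=\bigotimes_r(I-T_r^*T_r),\qquad U(x,\zeta)^*=U(x',-\zeta). \tag{8}$$

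In particular $U$ is a contraction.

Set $h=1/(200D^{3/2})$ and $\mathcal N=\{(x,\zeta):x\in\Omega,\ \|\zeta\|_x\le h\}$. Let $\mathcal N^c$ be the rest of the domain in (7), and define

$$q(x,\zeta)=\Big\langle u(x),\bigotimes_r(I-Z_r^*Z_r)\,u(x)\Big\rangle,\qquad \mathcal Q=\iint_{\mathcal N}q\ \ge0.$$

On $\mathcal N$ we have $\zeta=O(|x|)$, and $u$ decays exponentially, so $q$ and $G$ are integrable there. The Lemma follows from (7) once we show

$$\Big|\iint_{\mathcal N}G-\mathcal Q\Big|\le\mathcal Q/2 \tag{9}$$

and

$$\iint_{\mathcal N^c}|G|\le\mathcal Q/10. \tag{10}$$

For (9), fix $(x,\zeta)\in\mathcal N$ and put

$$C_r=I+tZ_r-Z_r^*(I+sZ_r^*)^{-1}Z_r,\qquad \Phi(t,s)=e^{-t\zeta\cdot w}\Big\langle u(x),\bigotimes_rC_r\,u(x)\Big\rangle.$$

This is a power series $\sum\Phi_{kl}t^ks^l$, convergent for $|s|<1/h$, with $\Phi_{00}=q(x,\zeta)$. When $|t|=1$ and $s=\bar t$ we have $C_r=(I+\bar tZ_r^*)^{-1}J_r$, and so $\Phi(t,\bar t)=G(x,t\zeta)$. Since $\mathcal N$ is invariant under $\zeta\mapsto t\zeta$, averaging over $|t|=1$ gives

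$$\iint_{\mathcal N}G-\mathcal Q=\iint_{\mathcal N}\sum_{l\ge1}\Phi_{ll}. \tag{11}$$

Now take $|t|=1/(4\sqrt D)$, $|s|=20\sqrt D$ and $\lambda=(1-1/(2D))^{1/2}$. We claim that

$$|\Phi(t,s)|\le\tfrac12\big[q(x,\lambda\zeta)+q(x_t,\lambda\zeta)\big]. \tag{12}$$

Drop the subscript $r$. For vectors $p,p'$ put $d=p-p'$ and $\sigma=\|Zp\|^2+\|Zp'\|^2$. Then

$$\begin{aligned}
&\langle p,(I-\lambda^2Z^*Z)p\rangle+\langle p',(J-\lambda^2Z^*J^{-1}Z)p'\rangle-2\operatorname{Re}\langle p,Cp'\rangle\\
&\quad=\|d\|^2-2\operatorname{Re}\langle d,tZp'\rangle+2\operatorname{Re}\langle Zp,(I+sZ^*)^{-1}Zp'\rangle-\lambda^2\|Zp\|^2-\lambda^2\langle Zp',J^{-1}Zp'\rangle .
\end{aligned}$$

We have

$$2|\langle d,tZp'\rangle|\le\frac{\|d\|^2}2+\frac{\sigma}{8D},\qquad\|(I+sZ^*)^{-1}-I\|\le\frac1{9D},\qquad\|J^{-1}\|\le1+\frac1{399D},$$

and $2\operatorname{Re}\langle Zp,Zp'\rangle=\sigma-\|Zd\|^2$. So the expression is at least

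$$\Big(\frac12-h^2\Big)\|d\|^2+\Big(\frac12-\frac18-\frac19-\frac1{399}\Big)\frac\sigma D\ \ge0.$$

Thus each block matrix

$$\begin{pmatrix}I-\lambda^2Z_r^*Z_r&C_r\\ C_r^*&J_r-\lambda^2Z_r^*J_r^{-1}Z_r\end{pmatrix}$$

is positive. So is the block matrix whose four entries are the tensor products over $r$ of these entries, since it is a compression of the tensor product of the matrices. Finally,

$$q(x_t,\lambda\zeta)=|e^{-t\zeta\cdot w}|^2\Big\langle u(x),\bigotimes_r(J_r-\lambda^2Z_r^*J_r^{-1}Z_r)\,u(x)\Big\rangle,$$

and (12) follows.

For fixed $t$, each of the maps $(x,\zeta)\mapsto(x,\lambda\zeta)$ and $(x,\zeta)\mapsto(x_t,\lambda\zeta)$ is linear with Jacobian $\lambda^{2D}\ge\frac12$. Both send $\mathcal N$ into itself, by (6) and the inequality $\lambda\le1-2|t|h$. Hence (12) gives $\iint_{\mathcal N}|\Phi(t,s)|\le2\mathcal Q$. As $|ts|=5$, Cauchy's formula yields $\iint_{\mathcal N}|\Phi_{ll}|\le2\cdot5^{-l}\mathcal Q$. Summing in (11) proves (9).

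For (10), put $g(x,\zeta)=\langle u(x),(UU^*)^{1/2}u(x)\rangle$. The polar decomposition of $U$ and (8) give

$$|G(x,\zeta)|\le\tfrac12\big[g(x,\zeta)+g(x',-\zeta)\big].$$

The involution $(x,\zeta)\mapsto(x',-\zeta)$ preserves Lebesgue measure. Also $\|\zeta\|_x>h$ implies $\|\zeta\|_{x'}>h/2$, by (6) applied at $(x',-\zeta)$. It is therefore enough to bound the integral of $g$ over the part of the domain where $\|\zeta\|_x>h/2$.

Fix $x$ and write $\zeta=\rho\eta$, with $\|\eta\|_x=1$ and $\rho>h/2$. Then $\rho/(1+\rho)\ge2h/5$. Since $\|T_rp\|\ge\|Z_rp\|/(1+\rho)$,

$$(I-T_r^*T_r)^{1/2}\le(I-T_r^*T_r)^{1/4}\le I-\tfrac14T_r^*T_r\le I-\Big(\frac h{5\rho}\Big)^2Z_r^*Z_r. \tag{13}$$

Let $b=\max_\kappa|\ell_\kappa(\eta)|/\ell_\kappa(x)$. The four points $bx\pm\operatorname{Re}\eta$ and $bx\pm\operatorname{Im}\eta$ lie in $\overline\Omega$, so $1=\|\eta\|_x\le2b$. Thus at least $a$ of the scalar factors have $|Z_r|\ge\rho/2$, and for these

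$$1-|T_r|^2\le\Big(1+\frac{\rho^2}{4(1+\rho)}\Big)^{-1}\le(1+\rho h/10)^{-1}.$$

For each of them the first inequality of (13) discards a factor $(1-|T_r|^2)^{1/4}$, which we now keep. Tensor products preserve the order of positive operators, so

$$g(x,\rho\eta)\le(1+\rho h/10)^{-a/4}\,q(x,h\eta/5)\le(10\rho/h)^{-3D}\,q(x,h\eta/5).$$

The last step uses $a/4\ge3D\cdot100/h^2$ and Bernoulli's inequality. Integrating against $\rho^{2D-1}d\rho$ over $\rho>h/2$ gives at most

$$D^{-1}5^{-D}(h/10)^{2D}\,q(x,h\eta/5).$$

On the other hand, $q(x,\rho\eta)$ is nonnegative and nonincreasing for $0\le\rho\le h$, so

$$\int_0^hq(x,\rho\eta)\rho^{2D-1}d\rho\ \ge\ (2D)^{-1}(h/5)^{2D}\,q(x,h\eta/5).$$

The ratio of the two coefficients is $2\cdot20^{-D}\le1/10$. Integration over $\eta$ and $x$ gives (10), and the Lemma is proved.

For (a) with general $X_j$, construct $E$ from the sets $A_j$ exactly as before. Let $\phi_j$ be the map that collapses $A_j$ to a single point and fixes the other colors. The images of the $P_j$ under the $\phi_j$, on the various balls, commute with one another. By (5) they also commute with $E$. They can therefore be measured jointly with $E$, by the product of these commuting measures.

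Multiply (4) by any bounded function of the outcomes $\phi_j(Y_1),\dots,\phi_j(Y_n)$. This shows that these outcomes and $(w_{jk})_k$ have the joint law obtained by observing $P_j$ on every ball and then choosing gamma variables with shapes $a_j+N_{jk}$. Convert the $w_{jk}$ as before into gamma variables $w'_{jk}$ with shapes $\nu_j\{k\}$.

The restriction $\tilde\nu_j$ of $\nu_j$ to $X_j\setminus A_j$ is determined by the $\phi_j(Y_r)$. Choose independently a gamma variable $\gamma$ with shape $\tilde\nu_j(X_j)$ and a Ferguson $\tilde\nu_j^*$ with parameter $\tilde\nu_j$. Normalizing $\sum_kw'_{jk}\delta(k)+\gamma\tilde\nu_j^*$, with the last term omitted if $\tilde\nu_j=0$, gives $\nu_j^*$. This establishes (a).

For (b) and (c) we use the uncertainty relation of Arthurs and Goodman [1]. For a bounded function $f$ of the outcome of a measurement $E$, write $\hat f=\int f\,dE$. By Naimark's dilation theorem, the form $\langle\psi,(\widehat{\bar ff'}-\hat f^*\hat f')\psi\rangle$ in $f,f'$ is nonnegative definite. Writing $\Delta(f)$ for its value at $f'=f$, Schwarz's inequality gives, for real $f,f'$,

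$$|\operatorname{Im}\langle\hat f\psi,\hat f'\psi\rangle|^2\le\Delta(f)\Delta(f'). \tag{14}$$

Suppose that the schemes are compatible and that $P=P_j(B)$ and $Q=P_l(C)$ do not commute. Let $N$ and $N'$ be the sums of their $n$ copies. Put $\theta=\mu_l(X_l)$ and

$$f'=(\theta+n)\nu_l^*(C)-\mu_l(C).$$

In scheme $l$, given $N'$, the variable $\nu_l^*(C)$ is beta with mean $\beta=(\mu_l(C)+N')/(\theta+n)$. So $f'$ has conditional mean $N'$ and conditional variance at most $c(\theta+n)\beta(1-\beta)$. Compatibility in every state therefore gives $\hat f'=N'$. By concavity, along any sequence of states with $\langle\psi,N'\psi\rangle/n\to q$,

$$\limsup\Delta(f')/n\le c\,q(1-q). \tag{15}$$

The same holds with the roles of $P$ and $Q$ exchanged.

On the range of $I-P$, the operator $S=(I-P)Q(I-P)$ satisfies $S-S^2=(I-P)QPQ(I-P)\ne0$. Hence it has a spectral point in $(0,1)$. Taking approximate eigenvectors, we find unit vectors $e_0$ with $Pe_0=0$ such that $q=\langle e_0,Qe_0\rangle$ and $b=\|PQe_0\|$ satisfy

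$$0<q<1,\qquad b>0,\qquad \frac{b^2}{q(1-q)}\ \text{ is as close to 1 as we please.} \tag{16}$$

Put $e_1=PQe_0/b$, so that $Pe_1=e_1$ and $\langle e_1,Qe_0\rangle=b$.

For (c), take $\psi=e^{\otimes n}$ with $e=(e_0+i\tau e_1)/\sqrt{1+\tau^2}$, and let $f$ be defined from $\nu_j^*(B)$ as $f'$ was from $\nu_l^*(C)$. The left side of (14) is $n^2\tau^2b^2/(1+\tau^2)^2$, and $\langle e,Pe\rangle=\tau^2/(1+\tau^2)$. Divide by $n^2\tau^2$, let $n\to\infty$ using (15), and then let $\tau\to0$. We get $b^2\le c^2q(1-q)$, so $c\ge1$ by (16). Conversely, commuting observables can be observed together, so their schemes are compatible for every $c$.

For (b), let $\psi_0=e_0^{\otimes n}$, and let $\psi_1$ be the normalized sum of the $n$ products having one factor $e_1$ and all other factors $e_0$. Take $\psi=(\psi_0+i\psi_1)/\sqrt2$. Then

$$N\psi_0=0,\qquad N\psi_1=\psi_1,\qquad\langle\psi_1,N'\psi_0\rangle=b\sqrt n,\qquad\langle\psi,N'\psi\rangle/n\to q.$$

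Fix $\tau>0$ and let $f$ be the indicator of $\{n\nu_j^*(B)\le c\tau\}$. Then $\hat f=g_n(N)$, where $g_n(k)$ is the probability of this event given $N=k$. As $n\to\infty$, $g_n(k)$ tends to the probability $g(k)$ that a gamma variable with shape $(\mu_j(B)+k)/c$ is at most $\tau$.

The left side of (14) is now $nb^2[g_n(0)-g_n(1)]^2/4$, while $\Delta(f)\le[1-g_n(0)+g_n(1)]/2$. Hence (15) and (16) give

$$[g(0)-g(1)]^2\le2c\,[1-g(0)+g(1)]. \tag{17}$$

We can choose $\tau$, depending only on $c$, to make $g(1)$ as small as we please whatever $\mu_j(B)$ is. We can then choose $\varepsilon$ so that $g(0)$ is as close to 1 as we please whenever $\mu_j(B)<\varepsilon$. With these choices (17) fails. So $P_j(B)$ commutes with every $P_l(C)$ whenever $\mu_j(B)<\varepsilon$. A Borel set containing no atom of mass at least $\varepsilon$ is a countable disjoint union of such sets $B$, and (b) follows. This completes the proof.

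The bound (2) is exponential in the number of observables, and we do not know the best one. It must grow with $M$, by an argument found in [8]. Let $S_1,\dots,S_M$ be anticommuting matrices with eigenvalues $\pm1$, let $\mu_j\{\pm1\}=b$, and take $n=1$. The first draws $\xi_j=\pm1$ satisfy $\hat\xi_j=S_j/(2b+1)$. Since $\|\sum_j\xi_jS_j\|=\sqrt M$, the normalized trace of $\sum_jS_j\hat\xi_j$ is at most $\sqrt M$. Compatibility therefore requires $2b+1\ge\sqrt M$.

## REFERENCES

[1] ARTHURS, E. and GOODMAN, M. S. (1988). Quantum correlations: a generalized Heisenberg uncertainty relation. *Phys. Rev. Lett.* **60** 2447–2449.

[2] BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

[3] CATLIN, D. W. and D'ANGELO, J. P. (1999). An isometric imbedding theorem for holomorphic bundles. *Math. Res. Lett.* **6** 43–60.

[4] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

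[5] GREWAL, S., PELECANOS, A., SPILECKI, J., TANG, E. and WRIGHT, J. (2026). Pretty good shadow tomography. arXiv:2610.06781.

[6] HILGERT, J. and NEEB, K.-H. (2001). Vector valued Riesz distributions on Euclidian Jordan algebras. *J. Geom. Anal.* **11** 43–75.

[7] JERONIMO, F. G., HUANG, Q. and LIU, L. (2026). Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.

[8] KUNJWAL, R., HEUNEN, C. and FRITZ, T. (2014). Quantum realization of arbitrary joint measurability structures. *Phys. Rev. A* **89** 052126.

[9] PELECANOS, A., SPILECKI, J., TANG, E. and WRIGHT, J. (2025). Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[10] SCOTT, A. D. and SOKAL, A. D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.* **213** 323–392.

[11] WEI, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.
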